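# Separating direct from indirect effects in large directed networks when the filter is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to recover a large random network $A$, up to scale, from a noisy estimate of $f(A)$, where $f$ is an unknown power series with a non-vanishing linear component. The network may be dense, and $f$ need not be invertible on its spectrum. The tolerated noise level does not shrink with the number $n$ of nodes, so $O(n)$ samples suffice, which is the optimal order. Such recovery is possible for every correlation $|\rho|<1$ between opposite edges, and impossible for $|\rho|=1$. In particular, the couplings of a generic linear system can be learned far below the Nyquist rate and without time stamps.

## 1 Motivation

Regression on data from a network rarely returns the matrix $A$ of direct effects. It returns a superposition of paths of all lengths,
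$$F=f(A)=f_0I+f_1A+f_2A^2+\cdots ,$$
and we call $f$ the *filter*. The total effects in a linear model with feedback are $(I-\theta A)^{-1}$. A subsampled autoregression has transition matrix $(\theta I+A)^k$. A continuous-time system observed after a lag $h$ has transition matrix $e^{h(A-\lambda I)}$, and unrecorded random lags produce an average of such matrices. *Blind network deconvolution* is the problem of finding $A$, up to scale, from an estimate of $F$ when $f$ is unknown.

If $f$ is known and invertible, one can apply its inverse [7]. A known filter that is not injective already causes the aliasing problem [12]. Existing remedies use non-Gaussian noise [8] or sparsity [17], and [17] points out the lack of a robust algorithm once the principal matrix logarithm fails. For unknown filters, the method of [13] and its directed version [14] search among the matrices that commute with $F$. They select one through sparsity and structural constraints such as a vanishing diagonal, and the guarantees of [13] depend on conditions on the eigenvectors of the instance. To our knowledge, it has remained open whether a dense network can be recovered under an unknown filter from a number of samples proportional to its size.

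We settle this question for the standard model of a random network with partly reciprocal weights [16]. Let $\rho$ be the correlation between $A_{ij}$ and $A_{ji}$. For $|\rho|<1$, a number of matrix multiplications independent of $n$ extracts the component of $F$ along $A$ to any fixed accuracy. This works for all filters at once, and under adversarial errors of small constant size (Theorem 4). For $|\rho|=1$ no method can do this (Theorem 3).

An example shows why $A$ stands out among its own functions. Write $\tau=\mathrm{tr}/n$, let the entries of $A$ have variance $1/n$, and consider $B=g_1A+g_2(A^2-\rho I)$. For large $n$,
$$\frac{\tau(B^2)}{\tau(B^TB)}\approx\frac{\rho g_1^2+\rho^2g_2^2}{g_1^2+g_2^2}.$$
If $0<|\rho|<1$, indirect effects thus weaken the correlation between a matrix and its transpose. If $\rho=0$, fourth moments take over: the ratio $\tau(B^TBB^TB)/\tau(B^TB^TBB)$ tends to $2$ for $B=A$ and to $3$ for $B=A^2$. Selecting a model by a trace identity that wrong candidates violate is a technique used in [11] to orient cause-effect pairs.

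The main difficulty is to reach the candidates without knowing $A$. Polynomials in $F$ of bounded degree do not suffice if $f$ is not injective, and the eigenvectors of $F$ are sensitive to noise. We prove that, in the large-$n$ limit, whatever commutes with $f(A)$ is a limit of polynomials in $A$. Gradient descent on a commutator therefore projects onto the candidates.

Section 2 proves the trace criteria, the statement on commuting elements and the impossibility result. Section 3 gives the algorithm and its guarantees. Section 4 describes cases that remain open.

## 2 Identifiability results

We write $\|B\|$ for the operator norm, $\langle B,C\rangle=\tau(B^*C)$, $\|B\|_2^2=\langle B,B\rangle$ and $[B,C]=BC-CB$. We use basic free probability as in [2, 9]. For free standard semicircular elements $s_1,s_2$ and $\rho\in[-1,1]$, the *elliptic element* is
$$a=\sqrt{\tfrac{1+\rho}{2}}\,s_1+i\sqrt{\tfrac{1-\rho}{2}}\,s_2 .\tag{1}$$
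Let $L^2(a)$ be the $\|\cdot\|_2$-completion of the polynomials in $a$ and $a^*$.

A sequence of real random $n\times n$ matrices $A$ is a *network of reciprocity $\rho$* if, for some constants $C_0\ge1$ and $R_0\ge1+|\rho|$:

- **(A1)** $\tau(w(A,A^T))\to\tau(w(a,a^*))$ in probability for every word $w$.
- **(A2)** With probability tending to one, $\|A^k\|\le C_0R_0^k$ for all $k$.

For example, let the pairs $\sqrt n(A_{ij},A_{ji})$, $i<j$, be i.i.d. and centered, with unit variances and correlation $\rho$. Let the $\sqrt nA_{ii}$ be i.i.d., centered and independent of the pairs. Assume these laws are fixed and have all moments. Then (A1) follows from the moment method [1]. The norm bound for Wigner matrices, applied to the symmetric and antisymmetric parts, gives (A2) with $R_0=3$. If all entries are i.i.d., any $R_0>1$ works, because $\limsup_n\|A^k\|\le k+1$ [3].

Fix $R>R_0$ and $K>0$, and define the class of filters
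$$\mathcal F=\Big\{f(z)=\sum_kf_kz^k:\ f_k\in\mathbb R,\ \sum_k|f_k|R^k\le K\Big\}.$$
It is compact in the norm $\sum_k|f_k|R_0^k$. Conditions (A1) and (A2) imply $\|a^k\|\le C_0R_0^k$. Hence $f\mapsto f(a)$ is continuous in operator norm, and $\|f(a)\|\le L:=C_0K$. The same bound holds for $f(A)$ on the event in (A2).

Let $\mathcal P\subset L^2(a)$ be the closed span of $1,a,a^2,\dots$. Let $\Pi$ be the orthogonal projection onto $\mathcal P$, and $\mathcal P_0$ the traceless part of $\mathcal P$. Define
$$P_0=1,\qquad P_1=z,\qquad P_{k+1}=zP_k-\rho P_{k-1}.$$
We first recall a standard fact.

**Lemma 1 (orthogonality of path lengths).** *We have $\langle P_k(a),P_l(a)\rangle=\delta_{kl}$ and $\langle P_k(a),P_l(a)^*\rangle=\rho^k\delta_{kl}$.*

Proof: On the full Fock space, $a=\ell(u)+\ell(v)^*$, where $\ell$ denotes creation and $u,v$ are unit vectors with $\langle u,v\rangle=\rho$. We identify an operator with its value on the vacuum. For $k\ge1$ we have $a\,u^{\otimes k}=u^{\otimes(k+1)}+\rho\,u^{\otimes(k-1)}$, so $P_k(a)=u^{\otimes k}$. In the same way, $P_k(a)^*=v^{\otimes k}$. $\Box$

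We call
$$\gamma(f):=\langle a,f(a)\rangle$$
the *linear component* of $f$. It is the coefficient of $P_1$ in $f$, and equals $f'(0)$ if $\rho=0$. Our target is $\gamma(f)A$, which is asymptotically the orthogonal projection of $f(A)$ onto $A$.

**Theorem 1 (traces single out the direct effects).**

*(i) If $B=\sum_kg_kP_k(a)\in\mathcal P$ has real coefficients, then $\Pi(B^*)=\sum_k\rho^kg_kP_k(a)$.*

*(ii) Let $\rho=0$ and $H=\sum_{k\ge2}h_ka^k\ne0$, with $\sum_k|h_k|R_0^k<\infty$. Then every $B\in\mathcal P_0$ satisfies*
$$\|H^*B\|_2^2\ge2\|HB\|_2^2,$$
*with equality if and only if $B$ is a multiple of $a$.*

Proof: Part (i) follows from Lemma 1. For (ii), write $B=\sum_{l\ge1}g_la^l$. Since $u\perp v$,
$$a^{*k}u^{\otimes l}=\sum_{j=0}^{\min(k,l)}v^{\otimes(k-j)}\otimes u^{\otimes(l-j)} .$$
We obtain the orthonormal expansion
$$H^*B=\sum_{k,l\ge0}\Gamma_{kl}\,v^{\otimes k}\otimes u^{\otimes l},\qquad\Gamma_{kl}=\sum_{j\ge0}\bar h_{k+j}\,g_{l+j}.$$
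Let $h,g$ be the functions on the unit circle with Fourier coefficients $h_k,g_l$. The Fourier coefficients of $\bar hg$ are the $\Gamma_{kl}$ with $\min(k,l)=0$. Since $|hg|=|\bar hg|$, Parseval's identity gives
$$\|HB\|_2^2=\sum_{\min(k,l)=0}|\Gamma_{kl}|^2 .$$
Moreover,
$$\Gamma_{kl}-\Gamma_{k+1,l+1}=\bar h_kg_l,\tag{2}$$
which vanishes if $\min(k,l)=0$. The terms with $\min(k,l)=1$ thus contribute $\|HB\|_2^2$ once more, and
$$\|H^*B\|_2^2-2\|HB\|_2^2=\sum_{k,l\ge2}|\Gamma_{kl}|^2 .$$
If this sum is zero, (2) gives $\bar h_kg_l=0$ for all $k,l\ge2$. Hence $g_l=0$ for $l\ge2$. The converse is clear from the definition of $\Gamma_{kl}$. $\Box$

To use these criteria, we must describe $\mathcal P$ in terms of $f(a)$. Until the end of the proof of Theorem 2, let $|\rho|<1$, let $f\in\mathcal F$ be non-constant, and put $F=f(a)$ and $\sigma=\sqrt{1-\rho^2}$.

Let $\Omega\subset\mathbb C$ be the open centered ellipse with real semi-axis $1+\rho$ and imaginary semi-axis $1-\rho$. Its uniform distribution $\mu$ satisfies
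$$\sigma^2\,d\mu(z)=d^2z/\pi.\tag{3}$$
Let $\varphi$ be a continuous real function on $\mathbb C$ that equals $\mathrm{Re}f$ on $\Omega$. Its level sets are $\mu$-null. We write $z\prec w$ if $\varphi(z)<\varphi(w)$.

Consider the space $\mathcal H=\bigoplus_{k\ge0}L^2(\mu^{k+1})$ of functions of *paths* $(z_0,\dots,z_k)$. We call $k$ the *level*. Let $L^\infty(\mu)$ act by multiplication in $z_0$, let $D$ be multiplication by $z_0$, and set
$$(s\xi)(z_0,\dots,z_k)=\xi(z_1,\dots,z_k)+\int\xi(w,z_0,\dots,z_k)\,d\mu(w),$$
$$(T\xi)(z_0,\dots,z_k)=1_{z_0\prec z_1}\,\xi(z_1,\dots,z_k)+\int_{w\succ z_0}\xi(w,z_0,\dots,z_k)\,d\mu(w).$$
The first terms are absent for $k=0$. By [15], $s$ is semicircular and free from $L^\infty(\mu)$. Together they generate a von Neumann algebra $\mathcal M$ with a faithful trace, given by the constant function at level $0$, and $\mathcal H=L^2(\mathcal M)$. Right multiplication by $s$ and by $L^\infty(\mu)$ acts in the same way at the other end of the path.

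By *$\delta$-cells* we mean a finite partition of $\Omega$ according to consecutive intervals of $\varphi$-values, such that each interval has length at most $\delta$ and each cell has measure at most $\delta$. Let $q_1,q_2,\dots$ be the indicators of the cells. Cauchy-Schwarz gives
$$\Big\|T-\sum_{i<j}q_isq_j\Big\|\le2\sqrt\delta.\tag{4}$$
Hence $T\in\mathcal M$, and right multiplication by $T$ is
$$(\xi T)(z_0,\dots,z_k)=1_{z_{k-1}\prec z_k}\,\xi(z_0,\dots,z_{k-1})+\int_{w\prec z_k}\xi(z_0,\dots,z_k,w)\,d\mu(w).$$
The next lemma is the triangular model of Dykema and Haagerup [5], with the order adapted to $f$.

**Lemma 2 (triangular model).** *The element $D+\sigma T$ has the same $*$-moments as $a$.*

Proof: Replace $s_1,s_2$ in (1) by independent GUE matrices. The resulting matrix $Z$ converges to $a$ in $*$-moments, and its eigenvalue distribution converges to $\mu$ [9]. Its density is proportional to
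$$\exp\big(-n\sigma^{-2}(\mathrm{tr}\,ZZ^*-\rho\,\mathrm{Re}\,\mathrm{tr}\,Z^2)\big).$$
Take a Schur form $\Lambda+\Theta$ of $Z$, with the diagonal $\Lambda$ sorted by $\varphi$ and uniformly random phases for the basis vectors. Both $\mathrm{tr}\,Z^2$ and the Jacobian of the Schur decomposition [10, Section 6.3] depend only on $\Lambda$. So $\Theta$ is distributed as $\sigma$ times the strictly upper triangular part of a GUE matrix $S$ independent of $\Lambda$.

The difference between $\Theta$ and $\sigma\sum_{i<j}q_i(\Lambda)Sq_j(\Lambda)$ is block diagonal. (Here the first and last intervals are extended to half-lines.) Its blocks are triangular Gaussian matrices of size at most $(\delta+o(1))n$, so its norm is $O(\sqrt\delta)$ with probability tending to one. Since $S$ is asymptotically free from the matrices $\Lambda,q_i(\Lambda)$, the block approximation converges in $*$-moments to $D+\sigma\sum_{i<j}q_isq_j$. Let $\delta\to0$ and use (4). $\Box$

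We may therefore take $a=D+\sigma T$ and $L^2(a)\subset\mathcal H$.

Cut $\Omega$ into $\Omega_1=\{\varphi<c\}$ and $\Omega_2=\{\varphi\ge c\}$, both of positive measure, with indicators $p_1,p_2$. For $\alpha\in\{1,2\}$, let $\mathcal M_\alpha$ be the von Neumann algebra generated by $p_\alpha L^\infty(\mu)$ and $p_\alpha sp_\alpha$. Its $L^2$-space $\mathcal H_\alpha$ consists of the functions on paths inside $\Omega_\alpha$. Since $p_2ap_1=0$, the element $F$ is block upper triangular, with diagonal blocks $F_\alpha=f(p_\alpha ap_\alpha)\in\mathcal M_\alpha$.

**Lemma 3 (injectivity of Sylvester operators).** *For all $\alpha,\beta\in\{1,2\}$, the operator*
$$Y(\xi\otimes\eta)=F_\alpha\xi\otimes\eta-\xi\otimes\eta F_\beta$$
*is injective on $\mathcal H_\alpha\otimes\mathcal H_\beta$.*

Proof: Choose $\delta$-cells that refine the cut. Triangularity gives $q_ia^kq_i=(q_iaq_i)^k$, and (4) gives $\|q_iaq_i-q_iD\|\le2\sqrt\delta$. Splitting the series of $f$ into a polynomial and a uniformly small tail, we find $\omega=\omega(\delta)>0$ with
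$$\max_i\|q_iFq_i-q_if(D)\|\le\omega,\qquad\omega\to0\ \text{ as }\delta\to0.$$

Decompose $\mathcal H_\alpha\otimes\mathcal H_\beta$ into blocks $(i,j)$. Here $i$ is the cell of the first point $z$ of the first path, and $j$ is the cell of the last point $w$ of the second path. Every off-diagonal block of $Y$ strictly increases $j-i$. Every diagonal block is within $2\omega$ of multiplication by $f(z)-f(w)$.

Call $(i,j)$ *good* if $|\varphi(z)-\varphi(w)|\ge3\omega$ throughout the two cells. The diagonal block is then injective. Let $Q$ project onto the remaining blocks. If $\zeta\ne0$ and $Q\zeta=0$, take a non-zero block of $\zeta$ with minimal $j-i$. This block is good, so the same block of $Y\zeta$ is non-zero.

The kernel projection $Q_0$ of $Y$ therefore satisfies $Q_0\wedge(1-Q)=0$. Both projections lie in the finite von Neumann algebra $\mathcal M_\alpha\bar\otimes\mathcal M_\beta^{\rm op}$. Kaplansky's formula gives
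$$(\tau\otimes\tau)(Q_0)\le(\tau\otimes\tau)(Q)\le\mu^2\{(z,w):|\varphi(z)-\varphi(w)|\le3\omega+2\delta\}.$$
The right side tends to zero with $\delta$, so $Q_0=0$. $\Box$

For a function $b$ on $\Omega$, the divided differences are
$$b[z_0,\dots,z_k]=\sum_i\frac{b(z_i)}{\prod_{j\ne i}(z_i-z_j)}.\tag{5}$$
Let $\xi_b$ equal $\sigma^kb[z_0,\dots,z_k]$ on increasing paths $z_0\prec\dots\prec z_k$, and zero on all other paths. By the symmetry of (5),
$$\|\xi_b\|_2^2=\sum_{k\ge0}\frac{\sigma^{2k}}{(k+1)!}\int|b[z_0,\dots,z_k]|^2\,d\mu^{k+1}.\tag{6}$$

**Lemma 4 (commuting vectors are divided differences).** *If $\xi\in\mathcal H$ and $[F,\xi]=0$, then $\xi=\xi_b$, where $b$ is the level-$0$ component of $\xi$.*

Proof: Fix a cut as above, and write $\xi_{\alpha\beta}=p_\alpha\xi p_\beta$ and $F_{12}=p_1Fp_2$. The equation $[F,\xi]=0$ reads
$$\begin{aligned}
F_2\xi_{21}-\xi_{21}F_1&=0,\\
F_1\xi_{11}-\xi_{11}F_1&=-F_{12}\xi_{21},\\
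F_2\xi_{22}-\xi_{22}F_2&=\xi_{21}F_{12},\\
F_1\xi_{12}-\xi_{12}F_2&=\xi_{11}F_{12}-F_{12}\xi_{22}.
\end{aligned}$$
The functions on paths from $\Omega_\alpha$ to $\Omega_\beta$ that cross the cut exactly $r$ times form a tensor product $\mathcal H_\alpha\otimes\dots\otimes\mathcal H_\beta$ with $r+1$ factors. Left multiplication by $F_\alpha$ acts only on the first factor, and right multiplication by $F_\beta$ only on the last. The operators on the left thus preserve $r$. By Lemma 3, they are injective for each $r\ge1$.

The first equation now gives $\xi_{21}=0$. The next two show that $\xi_{11}$ and $\xi_{22}$ are supported on paths without crossings. The element $F_{12}$ is a norm limit of linear combinations of $(p_1ap_1)^i\,p_1sp_2\,(p_2ap_2)^j$. Hence the right side of the last equation is supported on paths with exactly one crossing, and so is $\xi_{12}$. Thus $\xi$ vanishes on all paths that cross the cut downwards. Taking all rational $c$ shows that $\xi$ is supported on increasing paths.

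On vectors with this support, the integral terms of $T$ vanish on both sides. So $\zeta=[a,\xi]$ is also supported on increasing paths. Its level $0$ is zero, and for $k\ge1$
$$\zeta(z_0,\dots,z_k)=(z_0-z_k)\,\xi(z_0,\dots,z_k)+\sigma\xi(z_1,\dots,z_k)-\sigma\xi(z_0,\dots,z_{k-1}).\tag{7}$$
Since $a$ commutes with $F$, we have $[F,\zeta]=0$. Suppose that $k\ge1$ is the lowest non-zero level of $\zeta$. Multiplication by $F$ does not lower levels on increasing paths, so level $k$ of $[F,\zeta]$ is $(f(z_0)-f(z_k))\,\zeta(z_0,\dots,z_k)$. This is non-zero because $z_0\prec z_k$, a contradiction. Hence $\zeta=0$, and (7) becomes the recursion for divided differences. $\Box$

It remains to decide for which $b$ the sum (6) is finite. This is related to the large eigenvector overlaps computed in [4] and to the unboundedness of the spectral idempotents of the circular element [6]. We need the following stronger fact.

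**Lemma 5 (finite norm forces holomorphy).** *If $\xi_b\in\mathcal H$, then $b$ agrees almost everywhere with a holomorphic function on $\Omega$.*

Proof: Let $g$ be a real Lipschitz function with compact support in $\Omega$. By (3) and the Cauchy-Pompeiu formula,
$$\sigma^2\int\frac{\bar\partial g(w)}{z-w}\,d\mu(w)=g(z).$$
Define $\Xi_g\in\mathcal H$ to be $\sigma^k\prod_{j=0}^k\partial g(z_j)$ on increasing paths, and zero elsewhere. Symmetrizing and inserting (5), whose terms give absolutely convergent integrals, we obtain
$$\langle\Xi_g,\xi_b\rangle=\sum_{k\ge0}\frac1{k!}\int b\,g^k\,\bar\partial g\,d\mu=\int b\,\bar\partial(e^g)\,d\mu.\tag{8}$$
In the same way,
$$\langle\Xi_g,\Xi_{g'}\rangle=\sigma^{-2}\Big(\exp\Big(\frac1{4\pi}\int\nabla g\cdot\nabla g'\,d^2z\Big)-1\Big).\tag{9}$$

Fix a real $\psi\in C_c^\infty(\Omega)$, and let $r_0>0$ be smaller than the distance from its support to $\partial\Omega$. For $0<r<r_0/2$ and $x$ in the support, put
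$$g_x(z)=2\log^+\frac{r_0}{\max(|z-x|,r)}.$$
Then $-\Delta g_x/(4\pi)$ is the uniform distribution on the circle $|z-x|=r$ minus the one on $|z-x|=r_0$. Since $g_{x'}\ge0$, the exponent in (9) for $g_x,g_{x'}$ is at most the maximum of $g_{x'}$ on the smaller circle. On that circle, $\max(|z-x'|,r)\ge\frac12\max(|x-x'|,r)$. Hence, with constants independent of $r$,
$$|\langle\Xi_{g_x},\Xi_{g_{x'}}\rangle|\le\frac{C}{\max(|x-x'|,r)^2}.$$
The vector $\Phi_r=\int\psi(x)\,\Xi_{g_x}\,d^2x$ therefore satisfies
$$\|\Phi_r\|_2^2\le C'\log(r_0/r).$$

Write $e^{g_x(z)}-1=k_r(z-x)$. The function $k_r$ is non-negative, with integral $m_r=2\pi r_0^2\log(r_0/r)$. Its mass outside any fixed neighbourhood of $0$ stays bounded, so $k_r/m_r$ is an approximate identity as $r\to0$. By (8),
$$\frac{\langle\Phi_r,\xi_b\rangle}{m_r}=\int b\,\Big(\bar\partial\psi*\frac{k_r}{m_r}\Big)\,d\mu\ \longrightarrow\ \int b\,\bar\partial\psi\,d\mu .$$
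By Cauchy-Schwarz, the left side is $O(1/\sqrt{\log(r_0/r)})$. Thus $\bar\partial b=0$ as a distribution, and Weyl's lemma gives the claim. $\Box$

**Theorem 2 (every filter reveals the polynomials in the network).** *Let $|\rho|<1$ and let $f\in\mathcal F$ be non-constant. Then*
$$\{\xi\in L^2(a):[f(a),\xi]=0\}=\mathcal P.$$

Proof: Every element of $\mathcal P$ commutes with $f(a)$. By Lemma 4, $p(a)=\xi_p$ for each polynomial $p$.

Conversely, let $\xi$ commute with $f(a)$. By Lemmas 4 and 5, $\xi=\xi_b$ with $b$ holomorphic. For $0<\theta<1$ put $b_\theta(z)=b(\theta z)$. Runge's theorem gives polynomials $p$ that converge to $b_\theta$ uniformly on a fixed neighbourhood $V$ of $\bar\Omega$. Cauchy's formula bounds the $k$-th divided difference of $p-b_\theta$ on $\Omega$ by $C^{k+1}\sup_V|p-b_\theta|$. So (6) shows that $\xi_{b_\theta}\in\mathcal P$.

Next, $b_\theta[z_0,\dots,z_k]=\theta^kb[\theta z_0,\dots,\theta z_k]$. Changing variables in (6) gives $\|\xi_{b_\theta}\|_2\le\theta^{-1}\|\xi_b\|_2$. As $\theta\to1$, the vectors $\xi_{b_\theta}$ are thus bounded and converge almost everywhere to $\xi_b$. They therefore converge weakly, and $\xi_b\in\mathcal P$. $\Box$

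The space $\mathcal P$ can be strictly larger than the closed span of the powers of $f(a)$. Indeed, if $p_j(f(a))\to a$ for polynomials $p_j$, then $p_j\circ f\to z$ in $L^2(\mu)$ by (6), and hence pointwise on $\Omega$. This forces $f$ to be injective on $\Omega$. For all other filters, an algorithm based on matrix products has to use the transpose of $F$.

We now show that the restriction $|\rho|<1$ is necessary.

**Theorem 3 (symmetric and antisymmetric networks cannot be deconvolved).** *Let $\rho=\pm1$ and $A=(Z+\rho Z^T)/\sqrt{2n}$, where $Z$ has i.i.d. standard Gaussian entries. Let $f(z)=z-\rho z^3$, so that $\gamma(f)=-1$. There is $c>0$ with the following property. For every $\delta>0$ there is a matrix $A'$ with the same law as $A$ such that, with probability tending to one,*
$$\|f(A)-f(A')\|\le\delta\qquad\text{and}\qquad\min_\pm\|A\pm A'\|_2\ge c.$$

Proof: Write $A=U\Lambda U^T$, with $U$ Haar orthogonal and independent of $\Lambda$. For $\rho=1$, the matrix $\Lambda$ is diagonal with entries $y_i$. For $\rho=-1$, it has blocks $y_i\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ with $y_i\ge0$, and a zero entry if $n$ is odd. In both cases $f$ replaces $y_i$ by $y_i-y_i^3$.

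Under this map, the interval $[0.2,0.3]$ has one preimage in $(0.2,0.34)$ and another in $(0.78,0.88)$. Cut it into equal pieces of length $\ell\le\delta$. By the semicircle law, there is an absolute $c_1>0$ such that, with probability tending to one, both preimages of every piece contain at least $c_1\ell n$ of the $y_i$.

On this event, exchange $\lfloor c_1\ell n\rfloor$ values between the two preimages of each piece. Call the result $\Lambda'$, and put $\Lambda'=\Lambda$ off the event. Then $\Lambda'$ is conjugate to $\Lambda$ by a permutation that depends only on $\Lambda$, so $A'=U\Lambda'U^T$ has the law of $A$.

By construction, $\|f(A)-f(A')\|\le\delta$. A fraction of the $y_i$ that does not depend on $\delta$ has moved by at least $0.4$, which bounds $\|A-A'\|_2$ from below. Finally, $\|A+A'\|_2\ge2\|A\|_2-0.7$ and $\|A\|_2\to1$. $\Box$

Thus, for $|\rho|=1$, an arbitrarily small fixed error in $F$ prevents recovery, even if the filter is known.

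## 3 Inference algorithm and sample complexity

Theorem 2 allows us to approximate $\Pi$ by gradient descent on $\|[F,B]\|_2^2$. Theorem 1 then provides an iteration that removes the indirect effects. We write $B^\circ=B-\tau(B)I$.

> **Algorithm 1: Blind deconvolution via commutators**
>
> 1. **Input:** an estimate $\hat F$, the constants $\rho$ and $L$, and integers $m,t$.
> 2. Replace the singular values of $\hat F$ that exceed $L$ by $L$. Call the result $\tilde F$, and set $G=\tilde F^\circ/(2L)$.
> 3. Let $\Pi_t$ denote $t$ applications of the map $Y\mapsto Y-\frac14[G^T,[G,Y]]$.
> 4. Set $H=G^2$, $M=HH^T-2H^TH$ and $B_0=G$.
> 5. For $j=0,\dots,m-1$, set
> $$B_{j+1}=\begin{cases}\Pi_t(\rho^{-1}B_j^T)&\text{if }\rho\ne0,\\ B_j-\Pi_t\big((MB_j)^\circ\big)&\text{if }\rho=0.\end{cases}$$
> 6. **Output:** $\hat B=2L\,B_m$.

The cost is one singular value decomposition and $O(mt)$ matrix products. If $\rho\neq0$, the value of $\rho$ in step 5 only rescales the output.

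**Theorem 4 (blind deconvolution with dimension-free error tolerance).** *Let $A$ be a network of reciprocity $|\rho|<1$, and let $\epsilon>0$. There are $m$, $t$ and $\delta>0$, depending only on $\epsilon,\rho,C_0,R_0,R,K$, such that the following holds with probability tending to one. For all $f\in\mathcal F$ and all $\hat F$ with $\|\hat F-f(A)\|_2\le\delta$, the output of Algorithm 1 satisfies*
$$\|\hat B-\gamma(f)A\|_2\le\epsilon.$$

Proof: We first run the algorithm on the input $f(a)$, with adjoints in place of transposes. Then $G\in\mathcal P_0$ and $\|G\|\le1$, and $G$ is norm-continuous in $f$.

*Choice of $m$.* Let $\bar B_j$ be the iterates obtained with $\Pi$ in place of $\Pi_t$. Write $G=\sum_{k\ge1}g_kP_k(a)$, so that $2Lg_1=\gamma(f)$. If $\rho\ne0$, Theorem 1(i) gives
$$\bar B_m=\sum_{k\ge1}\rho^{m(k-1)}g_kP_k(a),\qquad\|\bar B_m-g_1a\|_2\le|\rho|^m .$$

If $\rho=0$, let $S$ be the compression to $\mathcal P_0$ of left multiplication by $M$. Then $\bar B_m=(1-S)^mG$ and
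$$\langle B,SB\rangle=\|H^*B\|_2^2-2\|HB\|_2^2.$$
For non-constant $f$, Theorem 1(ii) applies to $H=G^2$. Together with $\|H\|\le1$, it shows that $0\le S\le1$ and $\ker S=\mathbb Ca$. Hence $\|\bar B_m-g_1a\|_2$ decreases to zero. For constant $f$ this error vanishes identically. The error is continuous in $f$, so Dini's theorem makes the convergence uniform on the compact set $\mathcal F$.

In both cases we can fix $m$ with $\|2L\bar B_m-\gamma(f)a\|_2\le\epsilon/6$ for all $f\in\mathcal F$.

*Choice of $t$.* The map in step 3 is $1-\frac14\mathrm{ad}_G^*\mathrm{ad}_G$, where $\mathrm{ad}_G=[G,\cdot\,]$ has norm at most $2$ on $L^2(a)$. It is a positive contraction that fixes $\mathcal P$. Thus
$$\|(\Pi_t-\Pi)Y\|_2=\|\Pi_t(Y-\Pi Y)\|_2$$
is non-increasing in $t$. For non-constant $f$, it tends to zero by Theorem 2.

Let $Y_j$ be the argument of $\Pi$ in the $j$-th step of the ideal iteration. It is continuous in $f$ and vanishes for constant $f$. By Dini's theorem again, $\|(\Pi_t-\Pi)Y_j\|_2\to0$ uniformly on $\mathcal F$. Since $\|M\|\le2$,
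$$\|B_{j+1}-\bar B_{j+1}\|_2\le c_\rho\|B_j-\bar B_j\|_2+\|(\Pi_t-\Pi)Y_j\|_2,$$
where $c_\rho=1/|\rho|$ for $\rho\ne0$ and $c_0=3$. We can therefore fix $t$ with $\|2LB_m-\gamma(f)a\|_2\le\epsilon/3$ for all $f\in\mathcal F$.

*Choice of $\delta$.* The output is now a fixed polynomial in $\tilde F$, $\tilde F^T$ and normalized traces of their products. On the ball $\|\tilde F\|\le L$, it is Lipschitz for $\|\cdot\|_2$, with a constant $C_1$ independent of $n$. This follows by exchanging one factor at a time. Put $\delta=\epsilon/(4C_1+4)$.

Choose finitely many polynomials $p\in\mathcal F$ such that every $f\in\mathcal F$ satisfies $C_0\sum_k|f_k-p_k|R_0^k\le\delta$ for one of them. By (A1) and (A2), the following hold together with probability tending to one:

- the bounds in (A2), and $\|A\|_2\le2$;
- for each of these $p$, the output on input $p(A)$ is within $\epsilon/2$ of $\gamma(p)A$.

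On this event, take any $f$ and $\hat F$ as in the theorem, and the corresponding $p$. The clipping in step 2 is the metric projection onto a convex set that contains $p(A)$. Hence $\|\tilde F-p(A)\|_2\le2\delta$. Also $|\gamma(f)-\gamma(p)|\le\delta$. Altogether,
$$\|\hat B-\gamma(f)A\|_2\le2C_1\delta+\epsilon/2+2\delta=\epsilon.\qquad\Box$$

Both the filter and the error may depend on $A$. If $|\gamma(f)|>2\epsilon$, the normalized output $\hat B/\|\hat B\|_2$ is within $2\epsilon/|\gamma(f)|+o(1)$ of $A$ or $-A$. This sign ambiguity is inherent, because $-A$ with the filter $f(-z)$ produces the same $F$.

Since $\delta$ does not depend on $n$, a crude regression estimate suffices.

**Theorem 5 (linearly many samples suffice).** *Let $A$ be a network of reciprocity $|\rho|<1$, and let $\epsilon,\kappa>0$. Given $A$, let $(x_1,y_1),\dots,(x_N,y_N)$ be i.i.d. pairs in $\mathbb R^n\times\mathbb R^n$. On the event in (A2), assume that for some $f\in\mathcal F$*
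$$\mathbb E[yx^T]=f(A)\,\mathbb E[xx^T],\qquad\mathbb E[xx^T]\succeq I/\kappa,\qquad\mathbb E|x|^4,\ \mathbb E|y|^4\le\kappa n^2.$$
*There is a constant $C$, independent of $n$ and $f$, such that $N\ge Cn$ samples suffice to compute in polynomial time a matrix $\hat B$ with $\|\hat B-\gamma(f)A\|_2\le\epsilon$, with probability at least $1-\epsilon-o(1)$.*

Proof: Condition on $A$ in the event in (A2). Let $C_{YX},C_{XX}$ be the two second-moment matrices, and $\hat C_{YX},\hat C_{XX}$ their empirical versions. Each has expected squared $\|\cdot\|_2$-error at most $\kappa n/N$.

Raise the eigenvalues of $\hat C_{XX}$ that are below $1/\kappa$ to $1/\kappa$, and call the result $\tilde C$. This is a projection onto a convex set containing $C_{XX}$, so it does not increase the error. For $\hat F=\hat C_{YX}\tilde C^{-1}$,
$$\hat F-f(A)=\big(\hat C_{YX}-C_{YX}+f(A)(C_{XX}-\tilde C)\big)\tilde C^{-1}.$$
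Hence $\mathbb E\|\hat F-f(A)\|_2^2\le\kappa^3(1+L)^2n/N$. Markov's inequality and Theorem 4 give the claim with $C=\kappa^3(1+L)^2/(\epsilon\delta^2)$. $\Box$

The order $n$ cannot be improved, even for a known filter and noiseless data. Let $A$ have i.i.d. Gaussian entries and let $y=Ax$, with inputs independent of $A$. The restriction of $A$ to the orthogonal complement of the inputs is independent of the observations. Every estimator therefore has $\mathbb E\|\hat B-A\|_2^2\ge1-N/n$.

As an application, let $x$ be the state of a linear system with drift $A-\lambda I$, and let $y$ be its state after a lag $h>0$. The lag may be random and unrecorded, provided that it is bounded and independent of $x$. The noise need only be uncorrelated with $x$. Under the moment conditions, Theorem 5 applies with
$$f(z)=\mathbb E\,e^{h(z-\lambda)}.$$
For $\rho\ge0$, every monomial has non-negative coefficients in the basis $P_k$, so $\gamma(f)\ge f_1>0$. The couplings are then recovered, including their sign, however far the fixed bound on $h$ lies beyond the Nyquist limit.

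## 4 Outlook: other filters and other networks

The algorithm gives no information about $A$ if $\gamma(f)=0$. For some filters, this limitation is shared by all methods of the same kind. Let $\rho=0$ and $f(z)=z^k$ with $k\ge2$. The $*$-moments of $a$ are invariant under $a\mapsto e^{2\pi i/k}a$, which leaves $f(a)$ unchanged. Every fixed polynomial in $F$ and $F^T$ is therefore asymptotically orthogonal to $A$. A method for such filters would have to break this symmetry.

Our proofs use the network only through (A1) and (A2), so they do not require independent entries. They do not cover networks with other limits, such as those with strongly heterogeneous degrees or self-couplings. For these, one would need both a description of the commuting elements, as in Theorem 2, and a trace criterion, as in Theorem 1.

## 5 Discussion

For random networks with a given reciprocity, blind deconvolution with a dimension-free error tolerance is possible exactly when the network is neither symmetric nor antisymmetric. In those two cases the eigenvectors are orthogonal, and eigenvalues with the same image under $f$ can be exchanged without notice. In all other cases the non-normality of the network retains the information that the filter removes from the spectrum.

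The recovery is approximate, in the normalized Frobenius norm. Its dependence on $n$ is optimal, but the constants $m$, $t$ and $\delta$ come from compactness, and we prove no rate in $\epsilon$. The logarithm in Lemma 5 suggests that the projection step converges slowly, so we make no claim about performance at moderate sizes.

## References

[1] K. Adhikari and A. Bose. Brown measure and asymptotic freeness of elliptic and related matrices. *Random Matrices: Theory and Applications*, 2019.

[2] G. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[3] Z. D. Bai and Y. Q. Yin. Limiting behavior of the norm of products of random matrices and two problems of Geman-Hwang. *Probability Theory and Related Fields*, 1986.

[4] J. Chalker and B. Mehlig. Eigenvector statistics in non-Hermitian random matrix ensembles. *Physical Review Letters*, 1998.

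[5] K. Dykema and U. Haagerup. DT-operators and decomposability of Voiculescu's circular operator. *American Journal of Mathematics*, 2004.

[6] K. Dykema and A. Krishnaswamy-Usha. Angles between Haagerup-Schultz projections and spectrality of operators. *Journal of Functional Analysis*, 2021.

[7] S. Feizi, D. Marbach, M. Médard and M. Kellis. Network deconvolution as a general method to distinguish direct dependencies in networks. *Nature Biotechnology*, 2013.

[8] M. Gong, K. Zhang, B. Schölkopf, D. Tao and P. Geiger. Discovering temporal causal relations from subsampled data. *ICML*, 2015.

[9] F. Hiai and D. Petz. *The Semicircle Law, Free Random Variables and Entropy*. AMS, 2000.

[10] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág. *Zeros of Gaussian Analytic Functions and Determinantal Point Processes*. AMS, 2009.

[11] D. Janzing, P. Hoyer and B. Schölkopf. Telling cause from effect based on high-dimensional observations. arXiv:0909.4386, 2009.

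[12] P. C. B. Phillips. The problem of identification in finite parameter continuous time models. *Journal of Econometrics*, 1973.

[13] S. Segarra, A. Marques, G. Mateos and A. Ribeiro. Network topology inference from spectral templates. *IEEE Transactions on Signal and Information Processing over Networks*, 2017.

[14] R. Shafipour, S. Segarra, A. Marques and G. Mateos. Directed network topology inference via graph filter identification. *IEEE Data Science Workshop*, 2018.

[15] D. Shlyakhtenko. $A$-valued semicircular systems. *Journal of Functional Analysis*, 1999.

[16] H.-J. Sommers, A. Crisanti, H. Sompolinsky and Y. Stein. Spectrum of large random asymmetric matrices. *Physical Review Letters*, 1988.

[17] Z. Yue, J. Thunberg, L. Ljung, Y. Yuan and J. Gonçalves. System aliasing in dynamic network reconstruction: issues on low sampling frequencies. arXiv:1605.08590, 2016.
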